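# Stochastic Graphical Bandits with Unknown Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic graphical bandits with $K$ arms and a known horizon $T$, where the rewards have raw moments of order $1+\epsilon$ bounded by $v$. Existing algorithms need $\epsilon$ and $v$, and we determine the price of not knowing them. It is governed by a new quantity, the *Kraft number* $\lambda_T$, which asks that the observation counts satisfy Kraft's inequality in base $T$.

Firstly, consider any non-complete directed graph with self-loops and independence number $\alpha$. If $9\alpha\log(KT)\le T^{\frac{\epsilon}{1+2\epsilon}-\eta}$ for some $\eta>0$, then the minimax regret without knowledge of $v$ is
$$\Theta\Big(v^{\frac1{1+\epsilon}}\lambda_T^{\frac{\epsilon}{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}}\Big),$$
with constants that depend only on $\eta$. Secondly, when $\epsilon$ is also unknown, we determine the optimal trade-off among all tail orders on these graphs up to such constants, over a stated range of exploration budgets. Finally, for every observable non-complete graph and every horizon, we characterize up to logarithmic factors the guarantees attainable under arbitrary prior knowledge of $(\epsilon,v)$.

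## 1 INTRODUCTION

In Multi-Armed Bandits (MAB), a player repeatedly pulls one of $K$ arms and competes with the arm of largest mean. Graphical Bandits (GB) [Mannor and Shamir, 2011] add side observations: a pull also reveals the rewards of the arm's neighbors in a feedback graph. Gou et al. [2023] extended stochastic GB to heavy-tailed rewards, whose moments of order $1+\epsilon$ are at most $v$. They bounded the regret through clique covers and the independence number, and left lower bounds open.

Their algorithms compute every confidence width from $\epsilon$ and $v$. These two numbers are hard to obtain, because they depend on events that may never have been observed. The cost of ignorance has been studied at the two ends of the model. With full information, there is none [Shibukawa and Ito, 2026]. In MAB, the rates for known parameters cannot be attained [Genalti et al., 2024]. We therefore ask how far side observations can replace knowledge of the tails.

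The answer is neither the clique cover nor the independence number. A player who does not know $v$ has to watch every arm, however bad it looks, since any arm may hide a rare large reward. This calls for a dominating set. Moreover, harmless arms also produce occasional large rewards, and the player has to tell them apart from a good arm. We show that this second task forces the observation counts to satisfy Kraft's inequality in base $T$, and that the same inequality suffices. Table 1 compares the results. Our contributions are as follows.

- For directed graphs with self-loops, we propose an algorithm named RSV, which uses neither $\epsilon$ nor $v$. Given a budget $1\le n\le T^{1-\eta}/(9\alpha\log(KT))$, it has regret $O\big(\eta^{-1}v^{\frac1{1+\epsilon}}(n\lambda_T+Tn^{-\frac{\epsilon}{1+\epsilon}})\big)$ for all $\epsilon$ and $v$ at once. It also has a gap-based bound.
- For $T\ge\log K$, we prove that every algorithm lies above this trade-off curve for some $n\ge1$, up to an absolute constant and truncation at linear regret. The proof gives a lower bound for each vector of gaps. Within the above range of budgets, no logarithmic gap remains in the worst-case regret.
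- For every observable non-complete graph and every horizon, we give one family of inequalities that decides, up to a factor $O(\log T\log(KT))$, whether a list of guarantees for different $(\epsilon,v)$ can be met simultaneously. A list of length one yields a minimax lower bound for the setting of Gou et al. [2023].

Table 1: Regret with heavy-tailed rewards, where $\sigma=v^{1/(1+\epsilon)}$, $\beta=\epsilon/(1+\epsilon)$, and $\gamma^*$ is the fractional domination number. The set $S$ holds the $\alpha$ suboptimal arms of smallest gap, and $\tilde\Theta$ hides a factor $\log T\log(KT)$.

| Source | Graph and horizon | Tail knowledge | Regret |
|---|---|---|---|
| Gou et al. [2023] | undirected, self-loops, $T\ge K$ | $\epsilon,v$ | $O\big((\sum_{i\in S}(v/\Delta_i)^{1/\epsilon}+\Delta_{\max})\log T\big)$ |
| Shibukawa and Ito [2026] | complete, $K\ge4$, $T\ge\log K$ | none | $\Theta(\sigma T^{1-\beta}\log^\beta K)$ |
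| Theorem 3(a) | self-loops, $n\le n_{\max}$ in (2) | none | $O(\sigma(n\lambda_T+Tn^{-\beta})/\eta)$ |
| Theorem 3(c) | non-complete, self-loops, long horizon | $\epsilon$ | $\Theta\big(\sigma\lambda_T^{\beta/(1+\beta)}T^{1/(1+\beta)}\big)$ |
| Theorem 4 | non-complete, observable, $T\ge\gamma^*$ | $\epsilon$ | $\tilde\Theta\big(\sigma(\gamma^*)^{\beta/(1+\beta)}T^{1/(1+\beta)}\big)$ |
| Theorem 4 | non-complete, self-loops, $T\ge\alpha^{2+1/\epsilon}$ | $\epsilon,v$ | $\tilde\Theta(\sigma\alpha^\beta T^{1-\beta})$ |

## 2 PRELIMINARIES AND RELATED WORK

We define the model and the graph quantities, and then discuss earlier results.

### 2.1 PROBLEM SETUP AND DEFINITIONS

The player knows a horizon $T\ge2$ and a directed graph $G$ on the arm set $V$, with $|V|=K\ge2$. We write $u\to i$ if pulling $u$ reveals the reward of $i$. The graph is *observable* if every arm is revealed by some arm. It *has self-loops* if $i\to i$ for all $i$, and it is *complete* if $u\to i$ for all $u$ and $i$.

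An instance $\nu$ is the law of a reward vector, which is drawn independently in each round. Our upper bounds allow dependence between arms, and our lower bounds use independent arms. Let $\mu_i$ be the means, $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. We write $\Delta_{\max}$ for the largest gap and $\Delta_{\min}$ for the second smallest, which is zero if the optimal arm is not unique.

Let $I_t$ be the arm pulled in round $t$. Let $T_u$ be the total number of pulls of $u$, and let $O_i=\sum_{u\to i}T_u$ be the number of observations of $i$. The expected regret is $\mathbb E[R_T]=\sum_u\Delta_u\mathbb E[T_u]$.

For $\epsilon\in(0,1]$, put
$$\beta=\frac{\epsilon}{1+\epsilon},\qquad \sigma_\epsilon(\nu)=\max_i\big(\mathbb E|X_i|^{1+\epsilon}\big)^{\frac1{1+\epsilon}} .$$
Thus $v$ is a valid moment bound when $\sigma_\epsilon(\nu)^{1+\epsilon}\le v$. An algorithm that does not know $v$ is judged on all scales at once, by
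$$\Phi_\epsilon=\sup_{\nu:\ 0<\sigma_\epsilon(\nu)<\infty}\frac{\mathbb E[R_T]}{\sigma_\epsilon(\nu)} .$$

Logarithms are natural unless a base is shown, and $c,C>0$ denote absolute constants. A *plan* is a vector $y\in[0,\infty)^V$. We write $y(S)=\sum_{u\in S}y_u$, call $|y|=y(V)$ its mass, and let $\ell_i(y)=\sum_{u\to i}y_u$.

**Definition 1** *The independence number $\alpha$ is the largest size of a set with no edge, in either direction, between distinct members. A plan $y$ dominates $S$ if $\ell_i(y)\ge1$ for all $i\in S$. The fractional domination number $\gamma^*$ is the least mass of a plan that dominates $V$.*

**Definition 2** *A plan $y$ is a Kraft cover of $S$ if*
$$\sum_{i\in S}T^{-\ell_i(y)}\le\frac1T. \tag{1}$$
*Let $U_s=\{i: s\not\to i\}$ be the set of arms that $s$ does not reveal. The Kraft number of $G$ is*
$$\lambda_T=\max_{s\in V}\ \min\{|y| : y\text{ is a Kraft cover of }U_s\}.$$
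*For a gap vector $\Delta$, let $\Gamma(\Delta,M)$ be the infimum of $\langle\Delta,y\rangle$ over Kraft covers of $V$ with $|y|\le M$, and let $\Gamma(\Delta)=\Gamma(\Delta,\infty)$.*

Constraint (1) is convex, so $\lambda_T$ is given by $K$ convex programs. It vanishes exactly when $G$ is complete.

**Proposition 1** *(a) If $G$ is observable and not complete, then*
$$\max\{1,\gamma^*-1\}\le\lambda_T\le\gamma^*(1+\log_TK).$$

*(b) If $G$ has self-loops, then every $S\subseteq V$ is dominated by a plan supported on $S$ of mass at most $2\alpha$.*

*(c) If $G$ has self-loops and $M\ge9\alpha\log(KT)$, then $\Gamma(\Delta,M)\le2\lambda_T\Delta_{\max}$. If moreover $\Delta_{\min}>0$ and $M\ge9\alpha\log(KT)\Delta_{\max}/\Delta_{\min}$, then $\Gamma(\Delta,M)\le2\Gamma(\Delta)$.*

### 2.2 STOCHASTIC GRAPHICAL BANDITS

For bounded rewards, Caron et al. [2012] bound the regret through clique covers, and Cohen et al. [2016] through the independence number. Buccapatnam et al. [2014] and Wu et al. [2015] guide exploration with covering linear programs. We borrow from the latter the idea of solving such a program with estimated gaps.

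Alon et al. [2015] separate the observable graphs into those with regret $\tilde\Theta(\sqrt{\alpha T})$ and those with regret of order $T^{2/3}$. Fractional domination was used for the second class by Chen et al. [2021]. Eldowa et al. [2023] and Chen et al. [2023] sharpen the logarithmic factors. Kocák and Carpentier [2023] treat short horizons through a covering program with two prices, a version of which we use in Section 3.3. Domination also governs regret under switching costs [Arora et al., 2019, Cesa-Bianchi et al., 2026]. All these works assume that the reward scale is known.

### 2.3 STOCHASTIC HEAVY-TAILED BANDITS

Bubeck et al. [2013] combine robust mean estimators with confidence bounds when $(\epsilon,v)$ is known. Without this knowledge, their rates are unattainable [Ashutosh et al., 2021, Genalti et al., 2024], unless the optimal arm satisfies an extra condition [Huang et al., 2022].

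Hadiji and Stoltz [2023] found a trade-off between gap-based and worst-case regret when the reward range is unknown. Their device of hiding a rare large reward is the first step of both our lower bounds. The closest works are Genalti and Metelli [2026] and Do and Nguyen [2026], which study the price of unknown moments in MAB. We do not claim the exponent of $T$ for MAB as new.

With full information, Shibukawa and Ito [2026] attain the minimax rate without either parameter. Zhao [2026] makes a similar observation for bilateral trade, and attributes the price in bandits to exploration. To our knowledge, this price has not been determined for general feedback graphs.

## 3 MAIN RESULTS

We present the parameter-free algorithm, then the lower bound, and then the case of partial knowledge. All proofs are in the supplementary material.

### 3.1 ROBUST SCREENING AND VERIFICATION WITH FEEDBACK GRAPH

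Our algorithms collect data through one subroutine. It is a median of means [Alon et al., 1999] whose number of blocks varies from arm to arm.

Given a plan $y$ with $|y|\ge1$ and a real $m\ge1$, the subroutine $\mathrm{EST}(y,m)$ pulls $\lceil2m|y|\rceil\le3m|y|$ arms, drawn independently from $y/|y|$. Consider an arm with $\ell_i(y)\ge1$, and let $\pi_i=\ell_i(y)/|y|$ be its observation probability. The subroutine takes $\lfloor\ell_i(y)\rfloor$ consecutive blocks of $\lceil m/\pi_i\rceil$ rounds, which fit in the available rounds. It averages $X_{i,t}\mathbb I\{I_t\to i\}/\pi_i$ over each block and returns a median $\widehat\mu_i$ of these averages.

**Proposition 2** *Let $\sigma\ge\sigma_\epsilon(\nu)$ and $\omega(m)=32\sigma m^{-\beta}$. For every arm with $\ell_i(y)\ge1$ and every $x\ge1$,*
$$\mathbb P\big(|\widehat\mu_i-\mu_i|>x\,\omega(m)\big)\le x^{-\ell_i(y)/4}.$$

Making all $K$ estimates accurate to $O(\omega(n))$ by a union bound would take about $\log K$ blocks per arm, which is too expensive. Robust Screening and Verification (RSV), given in Algorithm 1, tolerates errors that are larger by a factor $T^\eta$. Each extra block then divides the failure probability by a power of $T$, so a Kraft cover suffices.

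The arms that pass this screening are nearly optimal, so it is cheap to estimate them again accurately. In the final choice, only the screening error of the optimal arm matters, and that error needs no union bound.

**Algorithm 1** RSV

**Input:** graph $G$ with self-loops, horizon $T$, budget $n\ge1$, $\eta\in(0,1)$

**Initialize:** $M=T^{1-\eta}/n$, $J=\lfloor\log_2n\rfloor$, $L=4\log(KT)$, and $\widehat\Delta_i=1$ for all $i$

1. For $r=0,\dots,J$:
   - Let $y_r$ minimize $\langle\widehat\Delta,y\rangle$ over Kraft covers of $V$ with $|y|\le M$.
   - Set $\widehat\mu\leftarrow\mathrm{EST}(8y_r/\eta,\,m_r)$, where $m_r=n2^{r-J}$.
   - Set $\widehat\Delta_i\leftarrow\max_j\widehat\mu_j-\widehat\mu_i$ for all $i$.
2. Let $a$ maximize $\widehat\mu$, and set $\widetilde\mu\leftarrow\mathrm{EST}(L\mathbf 1_a,n)$.
3. Let $S=\{a\}\cup\{i:\widehat\mu_i\ge\widetilde\mu_a\}$. Let $z$ be a plan of least mass that is supported on $S$ and dominates $S$. Set $\bar\mu\leftarrow\mathrm{EST}(Lz,n)$.
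4. Pull a maximizer of $\bar\mu$ over $S$ in all remaining rounds.

The admissible budgets are those up to
$$n_{\max}=\frac{T^{1-\eta}}{9\alpha\log(KT)}. \tag{2}$$

**Theorem 1** *Let $G$ have self-loops, $\eta\in(0,1)$ and $1\le n\le n_{\max}$. For every $\epsilon\in(0,1]$ and every instance with $\sigma_\epsilon(\nu)\le\sigma=v^{1/(1+\epsilon)}$, RSV satisfies*
$$\mathbb E[R_T]\le\frac C\eta\left(n\,\Gamma(\Delta,M)+\min\left\{\sigma Tn^{-\beta},\ \frac Tn\Big(\frac{256\,T^\eta v}{\Delta_{\min}}\Big)^{1/\epsilon}\right\}\right), \tag{3}$$
*where the second entry of the minimum is infinite if $\Delta_{\min}=0$.*

**Remark.** The first term of (3) does not depend on the tails. By Proposition 1(c), $\Gamma(\Delta,M)$ is always at most $4\sigma\lambda_T$. It is at most $2\Gamma(\Delta)$ when $\Delta_{\max}/\Delta_{\min}\le n_{\max}/n$.

### 3.2 KRAFT LOWER BOUND WITH FEEDBACK GRAPH

We next show that every algorithm with a guarantee on all scales has to explore according to a Kraft cover. The algorithm may know $\epsilon$, and the graph need not have self-loops.

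**Theorem 2** *Let $T\ge\log K$ and $n\ge1$. Suppose that an algorithm has $\Phi_\epsilon\le Tn^{-\beta}/200$ for some $\epsilon\in(0,1]$. Then for every $\mu\in[-1,1]^V$ there is an instance with independent arms, means $\mu$ and unit variances, on which the plan*
$$y_u=150\,\mathbb E[T_u]/n$$
*is a Kraft cover of $V$. In particular, on that instance,*
$$\mathbb E[R_T]\ge n\,\Gamma(\Delta)/150 .$$

**Remark.** In this instance, every arm occasionally returns a reward of order $n$. An arm observed $n\ell$ times imitates a hidden optimal arm with probability at least $T^{-O(\ell)}$, and the player must react when it does. However, the whole sequence of pulls has entropy at most $T\log K$. This limits the total probability of such reactions, however adaptive the algorithm is, and yields (1).

Together, Theorems 1 and 2 give our main result.

**Theorem 3** *Let $G$ be a non-complete directed graph with self-loops, and let $\eta\in(0,1)$ satisfy $n_{\max}\ge1$.*

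*(a) For every $n\in[1,n_{\max}]$, RSV satisfies*
$$\Phi_\epsilon\le\frac C\eta\big(n\lambda_T+Tn^{-\beta}\big)\quad\text{for all }\epsilon\in(0,1].$$

*(b) For every algorithm there is an $n\ge1$ such that*
$$\Phi_\epsilon\ge c\min\big\{T,\ n\lambda_T+Tn^{-\beta}\big\}\quad\text{for all }\epsilon\in(0,1].$$

*(c) Fix $\epsilon$ and suppose that $(T/\lambda_T)^{1/(1+\beta)}\le n_{\max}$. This holds in particular when $9\alpha\log(KT)\le T^{\frac\epsilon{1+2\epsilon}-\eta}$. Then*
$$c\,\lambda_T^{\frac{\epsilon}{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}}\ \le\ \inf_{\text{algorithms}}\Phi_\epsilon\ \le\ \frac C\eta\,\lambda_T^{\frac{\epsilon}{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}} .$$

**Remark.** Suppose that an algorithm has $\Phi_\epsilon<c\,n_{\max}\lambda_T$ for at least one $\epsilon$. Then its value of $n$ in (b) is admissible. Hence a single tuning of RSV matches it, up to a factor $C/\eta$, for all tail orders simultaneously.

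### 3.3 ROBUST ELIMINATION WITH PARTIAL KNOWLEDGE

A player may know a range for $v$, or may want small regret when a guess is right and a weaker guarantee when it is wrong. We describe all such demands by a nonempty set $\mathcal D$ of triples $\theta=(\epsilon,\sigma,D)$ with $0<D\le\sigma$. The triple $\theta$ asks for regret $TD$ on its *class*, the instances with $\sigma_\epsilon(\nu)\le\sigma$. Let $n_\theta=(\sigma/D)^{1/\beta}$ be the sample size that gives accuracy $D$ on this class.

For $a,b>0$, define
$$g(a,b)=\max_{|S|\ge2}\ \min\big\{\min(a,b)\,y(S)+b\,y(V\setminus S):\ y\text{ dominates }S\big\}.$$
This function is nondecreasing in each argument and homogeneous of degree one. It equals $b\gamma^*$ when $a\ge b$. We call $\mathcal D$ *consistent* if
$$n_{\theta'}\ g\big(D',\min(\sigma,\sigma')\big)\le TD \tag{4}$$
for all $\theta=(\epsilon,\sigma,D)$ and $\theta'=(\epsilon',\sigma',D')$ in $\mathcal D$, including $\theta=\theta'$.

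Algorithm 2 follows the elimination scheme of Cohen et al. [2016] and Gou et al. [2023]. It uses the widest confidence interval among the demands that are still relevant, and it may pull eliminated arms for the information they reveal.

**Algorithm 2** Robust Priced Elimination (RPE)

**Input:** observable graph $G$, horizon $T$, set $\mathcal D$

**Initialize:** $A=V$, $m=1$, $L=4\log(KT^3)$, and a plan $y$ of least mass that dominates $V$

1. Set $\widehat\mu\leftarrow\mathrm{EST}(Ly,m)$ and $\widehat\Delta_i\leftarrow\max_{j\in A}\widehat\mu_j-\widehat\mu_i$ for $i\in A$.
2. Call $\theta'\in\mathcal D$ *open* if $n_{\theta'}\ge m$ and no empirical gap computed so far exceeds $202\sigma'$. If none is open, commit to a maximizer of $\widehat\mu$ over $A$.
3. Let $w$ be the supremum of $100\sigma'm^{-\beta'}$ over the open triples. Remove from $A$ each arm with $\widehat\Delta_i>4w$, and fix its price at $\widehat\Delta_i$. If one arm remains, commit to it.
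4. Give the arms of $A$ the price $w$, and let $y$ be a cheapest plan that dominates $A$. If $A=V$, take one of least mass. Double $m$ and return to step 1.

**Theorem 4** *Let $G$ be observable and not complete, and let $T\ge2$.*

*(a) If $\mathcal D$ is consistent, then RPE has regret at most $C\log T\log(KT)\cdot TD$ on the class of every $\theta\in\mathcal D$.*

*(b) If some algorithm has regret at most $TD/32$ on the class of every $\theta\in\mathcal D$, then $\mathcal D$ is consistent.*

## 4 EXAMPLES

We evaluate the bounds on several cases. The first three assume self-loops and the horizon condition of Theorem 3(c).

**One missing edge.** Delete one edge from the complete graph. Then $\lambda_T=1$, and the exponent of $T$ for unknown $v$ jumps from $\frac1{1+\epsilon}$ to $\frac{1+\epsilon}{1+2\epsilon}$.

**Polynomially many arms.** If $K\le T^b$ for a fixed $b$, then $\lambda_T=\Theta(\gamma^*)$ by Proposition 1(a). The fractional domination number then determines the regret with no logarithmic factor. For example, a star behaves like a two-armed bandit, although its independence number is $K-1$.

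**Disjoint cliques.** Take $k$ cliques of sizes $K_1,\dots,K_k$, with $2\le k\le T$. Covering clique $j$ needs mass at least $1+\log_TK_j$, and mass $2+\log_TK_j$ on each clique suffices. Choosing $s$ in the smallest clique gives $\lambda_T=\Theta(\sum_j(1+\log_TK_j))$. For $\epsilon=1$ and unknown $v$, the regret is therefore
$$\Theta\bigg(\sqrt v\ T^{2/3}\Big(k+\frac{\sum_j\log K_j}{\log T}\Big)^{1/3}\bigg).$$
For rewards in $[0,1]$, it is instead $\Theta\big((T\sum_j\log(K_j+1))^{1/2}\big)$ [Chen et al., 2023]. Two cliques of size about $\exp(T^{1/4})$ show that neither $\gamma^*$ nor $\gamma^*\log K$ can replace $\lambda_T$.

**Known parameters.** Let $G$ be non-complete with self-loops. Proposition 1(b) gives $g(a,b)\le2\alpha a$. For $a\le b/\alpha$ we also have $g(a,b)\ge\alpha a$. This is trivial if $\alpha=1$, and otherwise each unit of coverage of a maximum independent set costs at least $a$. Applying Theorem 4 to a single triple gives the minimax regret $\tilde\Theta(\sigma\alpha^\beta T^{1-\beta})$ for $T\ge\alpha^{2+1/\epsilon}$.

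**Scale known within a factor $\Lambda$.** Fix $\epsilon$ and ask for regret $\sigma Tn^{-\beta}$ for all $\sigma\in[1,\Lambda]$. Then (4) becomes
$$n\,g(\Lambda n^{-\beta},1)\le Tn^{-\beta}.$$
With self-loops, the rate is $\tilde\Theta(\sigma(\Lambda\alpha)^\beta T^{1-\beta})$ as long as $\Lambda n^{-\beta}\le1/\alpha$. Once $\Lambda n^{-\beta}\ge1$, or if all $\sigma>0$ are allowed, the condition is $n\gamma^*\le Tn^{-\beta}$ on every observable non-complete graph. Thus $g$ describes the passage from independence to domination as the scale becomes less certain. With no knowledge of the scale, the two learnable classes of Alon et al. [2015] have the same exponent of $T$, except for the complete graph.

## 5 CONCLUSION AND FUTURE WORK

For non-complete graphs with self-loops and long horizons, the Kraft number determines the regret under unknown heavy tails up to constant factors. For all observable non-complete graphs, all horizons and any prior knowledge of $(\epsilon,v)$, condition (4) determines the attainable guarantees up to logarithmic factors. We have not removed those factors for budgets above $n_{\max}$, for graphs without self-loops, or under partial knowledge. Our results also assume a known horizon and raw moments. These extensions remain open.

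### References

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

R. Arora, T. V. Marinov, and M. Mohri. Bandits with feedback graphs and switching costs. *NeurIPS*, 2019.

K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.

S. Buccapatnam, A. Eryilmaz, and N. B. Shroff. Stochastic bandits with side observations on networks. *SIGMETRICS*, 2014.

S. Caron, B. Kveton, M. Lelarge, and S. Bhagat. Leveraging side observations in stochastic bandits. *UAI*, 2012.

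N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.

H. Chen, Z. Huang, S. Li, and C. Zhang. Understanding bandits with graph feedback. *NeurIPS*, 2021.

H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

A. Cohen, T. Hazan, and T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.

T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.

G. Genalti, L. Marsigli, N. Gatti, and A. M. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*, 2024.

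G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

Y. Gou, J. Yi, and L. Zhang. Stochastic graphical bandits with heavy-tailed rewards. *UAI*, 2023.

H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. *JMLR*, 2023.

J. Huang, Y. Dai, and L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*, 2022.

T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. *ICML*, 2023.

S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

Y. Shibukawa and S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

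Y. Wu, A. György, and C. Szepesvári. Online learning with Gaussian payoffs and side observations. *NeurIPS*, 2015.

H. Zhao. Bilateral trade under heavy-tailed valuations: Minimax regret without a variance bound. arXiv:2603.06851, 2026.

## SUPPLEMENTARY MATERIAL

In the upper bounds, we let an algorithm finish its estimation steps beyond round $T$ if necessary, so that all estimates are defined. We often use $\Delta_{\max}\le2\sigma$.

### A PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1(a).** A Kraft cover of $U_s$ dominates $U_s$, and adding $\mathbf 1_s$ makes it dominate $V$. Hence $\lambda_T\ge\gamma^*-1$. Some $U_s$ is nonempty, so $\lambda_T\ge1$. Multiplying a plan that dominates $V$ by $1+\log_TK$ gives a Kraft cover of $V$, which proves the upper bound.

**Proposition 1(b).** By linear programming duality, it suffices to show $|x|\le2\alpha$ for every $x\in[0,\infty)^S$ that satisfies $\sum_{i\in S:\,u\to i}x_i\le1$ for all $u\in S$. Let $B$ be the adjacency matrix of the simple undirected graph underlying $G[S]$. The theorem of Motzkin and Straus [1965] states that $x^\top(I+B)x\ge|x|^2/\alpha(G[S])$. Thus
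$$\frac{|x|^2}\alpha\le x^\top(I+B)x\le2\sum_{u\in S}x_u\sum_{i\in S:\,u\to i}x_i\le2|x| .$$

**Proposition 1(c).** Let $s$ be an optimal arm and $y$ a Kraft cover of $U_s$. Put $y'=2y+(2+\log_TK)\mathbf 1_s$. Each of $U_s$ and $V\setminus U_s$ contributes at most $T^{-2}$ to the sum in (1). So $y'$ is a Kraft cover of $V$, and $\langle\Delta,y'\rangle=2\langle\Delta,y\rangle$.

We have $\lambda_T\le2\alpha(1+\log_TK)$ by (a) and (b), and $1+\log_TK\le1.5\log(KT)$. Therefore $|y|\le h\lambda_T$ with $h\ge1$ implies $|y'|\le9h\alpha\log(KT)$.

For the first claim, take $y$ of least mass. For the second, take $y$ of least cost, with $y_s=0$. Its cost is at most $\Gamma(\Delta)$ and at most $\lambda_T\Delta_{\max}$, so its mass is at most $\lambda_T\Delta_{\max}/\Delta_{\min}$. ∎

**Proposition 2.** Let $p=1+\epsilon$ and $Y_t=X_{i,t}\mathbb I\{I_t\to i\}/\pi_i$. These variables are i.i.d. with mean $\mu_i$, and
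$$\mathbb E|Y_t-\mu_i|^p\le2^p\,\mathbb E|Y_t|^p\le4\sigma^p\pi_i^{-\epsilon}.$$
For independent centered variables and $p\in[1,2]$, von Bahr and Esseen [1965] prove $\mathbb E|\sum_t\xi_t|^p\le2\sum_t\mathbb E|\xi_t|^p$. A block average $\bar Y$ therefore satisfies $\mathbb E|\bar Y-\mu_i|^p\le8(\sigma m^{-\beta})^p$. By Markov's inequality, its error exceeds $x\omega(m)$ with probability at most $1/(4x)$.

If the median of $k=\lfloor\ell_i(y)\rfloor$ independent blocks has such an error, then so do at least $k/2$ of the blocks. This has probability at most $2^k(4x)^{-k/2}=x^{-k/2}\le x^{-\ell_i(y)/4}$. ∎

### B PROOF OF THEOREM 1

Write $\omega_r=\omega(m_r)$, $\omega=\omega(n)$ and $\Gamma=\Gamma(\Delta,M)$. Since $n\le n_{\max}$, we have $M\ge9\alpha\log(KT)$. The program in step 1 is then feasible by Proposition 1(c).

**The good event.** Apply Proposition 2 in epoch $r$ with $x=T^\eta$, conditionally on the past. The probability that some error exceeds $T^\eta\omega_r$ is at most $\sum_iT^{-2\ell_i(y_r)}\le T^{-2}$. There are at most $T$ epochs.

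With $x=3$, each estimate used from steps 2 and 3 has error above $3\omega$ with probability at most $1/(KT)$. Let $\mathcal G$ be the event that none of these failures occurs. Then $\mathbb P(\mathcal G^c)\le3/T$, so $\mathcal G^c$ contributes at most $6\sigma$ to the regret.

**Screening.** Given the past, epoch $r$ has expected regret at most $24m_r\langle\Delta,y_r\rangle/\eta$. If epoch $r-1$ had no failure, then $|\widehat\Delta_u-\Delta_u|\le2T^\eta\omega_{r-1}$ for all $u$. The optimality of $y_r$ and the identity $T^\eta M=T/n$ give
$$\langle\Delta,y_r\rangle\le\Gamma+4T^\eta\omega_{r-1}M\le\Gamma+6\omega_rT/n. \tag{5}$$
The final bound in (5) also holds for $r=0$, because $\Delta_{\max}\le\omega_0$. Since $\beta\le1/2$, the numbers $m_r\omega_r=32\sigma m_r^{1-\beta}$ grow with ratio at least $\sqrt2$. Summing over $r$, screening contributes at most $(C/\eta)(n\Gamma+\sigma Tn^{-\beta})$ on $\mathcal G$.

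**Verification.** On $\mathcal G$ we have $\Delta_a\le2T^\eta\omega$. Every other $i\in S$ satisfies
$$\mu_i\ge\widetilde\mu_a-T^\eta\omega\ge\mu_a-3\omega-T^\eta\omega .$$
So all arms of $S$ have gap at most $6T^\eta\omega$. Steps 2 and 3 pull only arms of $S$. By Proposition 1(b), they last at most
$$3nL(1+2\alpha)\le36n\alpha\log(KT)\le4T^{1-\eta}$$
rounds. Their regret is at most $24T\omega$.

**Commitment.** Fix an optimal arm $s$, and let $\xi=|\widehat\mu_s-\mu_s|$ be its error in the last epoch. Since $\ell_s(8y_J/\eta)\ge8$, Proposition 2 gives
$$\mathbb E[\xi]\le\omega\Big(1+\int_1^\infty x^{-2}\,dx\Big)=2\omega .$$
On $\mathcal G$, either $s\in S$, or $\mu^\star-\xi\le\widehat\mu_s<\widetilde\mu_a\le\mu_a+3\omega$. In both cases $\max_{i\in S}\mu_i\ge\mu^\star-\xi-3\omega$. The final arm is within $6\omega$ of this maximum. Step 4 therefore contributes at most $11T\omega$, and (3) follows with the first entry of the minimum.

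**The gap-based bound.** Suppose $\Delta_{\min}>0$, and put $n_\Delta=(256T^\eta\sigma/\Delta_{\min})^{1/\beta}\ge1$. The second entry of the minimum equals $\sigma Tn_\Delta^{1-\beta}/n$. If $n<n_\Delta$, it exceeds the first entry, so assume $n\ge n_\Delta$.

When $m_{r-1}\ge n_\Delta$ and epoch $r-1$ had no failure, its errors are at most $\Delta_{\min}/8$. Then $\frac34\Delta_u\le\widehat\Delta_u\le\frac54\Delta_u$ for all $u$, and hence $\langle\Delta,y_r\rangle\le2\Gamma$. The epochs with $r=0$ or $m_{r-1}<n_\Delta$ have $m_r<2n_\Delta$, and for them we use (5). Screening thus contributes at most $(C/\eta)(n\Gamma+\sigma Tn_\Delta^{1-\beta}/n)$.

Finally, on $\mathcal G$ we have $a=s$ and $\widetilde\mu_a\ge\mu^\star-\frac38\Delta_{\min}$, while $\widehat\mu_i\le\mu^\star-\frac78\Delta_{\min}$ for $i\ne s$. So $S=\{s\}$, and steps 2–4 incur no regret. The term $6\sigma$ is absorbed because $n\le T$. ∎

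### C PROOF OF THEOREM 2

For independent arms, we may draw an i.i.d. list of rewards for each arm in advance, and reveal its next entry whenever the arm is observed.

**Lemma 1** *Suppose that two instances with independent arms differ only in arm $i$, whose two laws are at total variation distance at most $\tau$. Then $|\mathbb P(F)-\mathbb P'(F)|\le\tau\,\mathbb E[O_i]$ for every event $F$ determined by the pulls.*

*Proof.* Couple the two lists of arm $i$ as i.i.d. pairs, each unequal with probability at most $\tau$, and share all other randomness. The two runs agree unless the first run reads an unequal pair. The event that it reads pair $j$ is independent of that pair. A union bound gives $\tau\sum_{j\ge1}\mathbb P(O_i\ge j)=\tau\,\mathbb E[O_i]$. ∎

**The instances.** Let $\rho=1/(72n^2)$. Under $\nu_0$, put $X_i=\mu_i+6n\zeta_i$. Here the $\zeta_i$ are independent, equal $+1$ and $-1$ with probability $\rho$ each, and equal $0$ otherwise. Each arm has mean $\mu_i$ and variance $1$.

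The instance $\nu_i^\pm$ moves probability $1/(2n)$ from $\zeta_i=0$ to $\zeta_i=\pm1$, which shifts the mean of arm $i$ by $\pm3$. So arm $i$ is better than every other arm by at least $1$ under $\nu_i^+$, and worse by at least $1$ under $\nu_i^-$.

Since $2\rho+1/(2n)\le1/n$, Minkowski's inequality gives $\sigma_\epsilon(\nu_i^\pm)\le1+6n^\beta\le7n^\beta$. The regret on these instances is therefore at most $7T/200$. With $F_i=\{T_i>T/2\}$, Markov's inequality yields
$$\mathbb P_i^+(F_i)\ge0.93,\qquad\mathbb P_i^-(F_i)\le0.07 .$$

**Every arm is observed.** Let $o_i=\mathbb E_0[O_i]$. Comparing both alternatives with $\nu_0$ by Lemma 1 gives $0.86\le o_i/n$. In particular,
$$o_i\ge n/2\quad\text{for all }i,\qquad\text{and}\qquad n\le2T. \tag{6}$$

**Rare data must change the pulls.** The events $F_i$ are disjoint, so all but at most $8$ arms have $\mathbb P_0(F_i)\le1/8$. Fix such an arm. Let $Z_i$ be the first $k_i=\lfloor8o_i\rfloor$ entries of its list, and put
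$$E_i=F_i\cup\{O_i>k_i\}.$$
Then $\mathbb P_0(E_i)\le1/4$ and $\mathbb P_i^+(E_i)\ge3/4$.

The pull that would reveal entry $k_i+1$ is chosen before that entry is seen, and this pull already implies $E_i$. Thus $E_i$ is determined by $Z_i$, the other lists and the player's random seed. Consequently, $f(z)=\mathbb P(E_i\mid Z_i=z)$ is the same function under $\nu_0$ and $\nu_i^+$. Let $B_i=\{f(Z_i)\ge1/2\}$. From $\mathbb E_i^+[f(Z_i)]\ge3/4$ we get $\mathbb P_i^+(B_i)\ge1/2$.

By (6), the divergence of one entry under $\nu_i^+$ from its law under $\nu_0$ is at most
$$\Big(\rho+\frac1{2n}\Big)\log\Big(1+\frac1{2n\rho}\Big)\le\frac{\log(1+36n)}n\le\frac{8\log T}n .$$
The data processing inequality, applied to $Z_i$ and the event $B_i$, gives
$$\frac12\log\frac1{\mathbb P_0(B_i)}-\log2\le\frac{8k_i\log T}n .$$
Hence $\mathbb P_0(B_i)\ge\frac14T^{-128o_i/n}$.

Let $W=(I_1,\dots,I_T)$, and let $\mathsf I$ denote mutual information under $\nu_0$. The event $E_i$ is also a function of $W$. By data processing and Pinsker's inequality,
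$$\mathsf I(W;Z_i)\ge\mathsf I(\mathbb I_{E_i};Z_i)\ge2\,\mathbb E_0\big[(f(Z_i)-\mathbb P_0(E_i))^2\big]\ge\frac{\mathbb P_0(B_i)}8\ge\frac{T^{-128o_i/n}}{32}. \tag{7}$$

**Summing over arms.** The $Z_i$ are independent under $\nu_0$. As in direct-sum arguments in communication complexity [Bar-Yossef et al., 2004], the chain rule gives
$$\sum_i\mathsf I(W;Z_i)\le\mathsf I\big(W;(Z_i)_i\big)\le T\log K\le T^2 .$$
Each exceptional arm contributes at most $1$ to the next sum, so (7) implies
$$\sum_{i\in V}T^{-128o_i/n}\le8+32T^2\le T^8 .$$
By (6), $T^{-22o_i/n}\le T^{-11}$ for every $i$. Therefore $\sum_iT^{-150o_i/n}\le1/T$. Since $\ell_i(y)=150o_i/n$, the plan $y$ is a Kraft cover of $V$. The regret under $\nu_0$ equals $n\langle\Delta,y\rangle/150$. ∎

### D PROOF OF THEOREM 3

Part (a) follows from Theorem 1 and Proposition 1(c).

For (b), note that $n_{\max}\ge1$ implies $T\ge\log K$. Let $\mathcal N$ be the set of $n'\ge1$ such that $\Phi_\epsilon\le T(n')^{-\beta}/200$ for some $\epsilon$. If $\mathcal N$ is empty, then $\Phi_\epsilon>T/200$ for all $\epsilon$, and we take $n=1$.

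Otherwise, let $n=\sup\mathcal N$, which is finite by (6). By definition, $\Phi_\epsilon\ge Tn^{-\beta}/200$ for all $\epsilon$. Now apply Theorem 2 with any $n'\in\mathcal N$ and $\mu=\mathbf 1_s$, where $s$ attains the maximum in $\lambda_T$. Setting $y_s=0$ leaves a Kraft cover of $U_s$, so the regret is at least $n'\lambda_T/150$. This instance has $\sigma_\epsilon\le\sqrt2$ for every $\epsilon$. Letting $n'\to n$ gives $\Phi_\epsilon\ge n\lambda_T/(150\sqrt2)$ for all $\epsilon$, which proves (b).

For (c), let $n^\star=(T/\lambda_T)^{1/(1+\beta)}$. Proposition 1 gives $1\le\lambda_T\le3\alpha\log(KT)\le T$, so $1\le n^\star\le T^{1/(1+\beta)}$. This also verifies the stated sufficient condition. At $n^\star$, the two terms in (a) both equal $n^\star\lambda_T\le T$, which is the claimed rate. For any other $n$, one of the two terms is larger, so (b) gives the lower bound. ∎

### E PROOF OF THEOREM 4

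**Part (a).** We have $g(D,\sigma)\ge g(D,D)=D\gamma^*$ and $n_\theta\ge\sigma/D$. So (4) with $\theta'=\theta$ gives
$$n_\theta\le T\qquad\text{and}\qquad\sigma\gamma^*\le TD\qquad\text{for all }\theta\in\mathcal D. \tag{8}$$
In particular, there are at most $2+\log_2T\le T^2$ epochs.

Fix $\theta$ and an instance in its class, and let $\varepsilon_m=100\sigma m^{-\beta}$. By Proposition 2 with $x=3$, with probability at least $1-1/T$ every estimate of an active arm has error at most $\varepsilon_m$ in every epoch. By (8), the failure event and the first epoch together cost at most $CL\cdot TD$. We now consider histories with no failure so far.

*Gaps are controlled by prices.* All empirical gaps are at most $202\sigma$, so $\theta$ is open as long as $m\le n_\theta$. During this time $w\ge\varepsilon_m$, and no optimal arm is removed. Afterwards $\varepsilon_m\le100D$. Since the empirical leader is always kept, the best active mean then drops by at most $200D$ per epoch. Its total drop is at most $d=200D(2+\log_2T)$.

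It follows that any arm to which RPE commits has gap at most $2d$. Also, at each execution of step 3, every arm of $A$ satisfies
$$\Delta_i\le d+\widehat\Delta_i+2\varepsilon_m\le\widehat\Delta_i+2w+2d. \tag{9}$$

For the analysis, replace the price $w$ by $\bar w=\min(w,51\sigma)$. This does not change the plan. Indeed, if $A=V$, all prices are equal. If some arm has been removed, then $4w<202\sigma$ because $w$ never increases, so $\bar w=w$.

By (9) and $\Delta_{\max}\le2\sigma$, every arm, active or removed, has gap at most six times its price plus $2d$. The terms $2d$ contribute at most $2Td$ in total.

*Prices are controlled by consistency.* Choose an open $\theta'$ with $\bar w\le200\sigma'm^{-\beta'}$, and let $b=\min(\sigma,\sigma')$. All prices, including $\bar w$, are at most $202b$. We have $|A|\ge2$, $n_{\theta'}\ge m$ and $\sigma'm^{-\beta'}=D'(n_{\theta'}/m)^{\beta'}$. So the price of the next plan is at most
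$$g(\bar w,202b)\le202\,g(\sigma'm^{-\beta'},b)\le202\,\frac{n_{\theta'}}m\,g(D',b)\le\frac{202\,TD}m .$$
The next epoch calls $\mathrm{EST}(Ly,2m)$, so the expected total price of its pulls is at most $6mL$ times this bound. This is at most $CL\cdot TD$. Summing over the epochs proves (a).

**Part (b).** Fix $\theta,\theta'\in\mathcal D$. Put $b=\min(\sigma,\sigma')$, $a=\min(D',b)$ and $n=n_{\theta'}$. Take $S$ with $|S|\ge2$, and $s\in S$. Let $\nu_0$ have deterministic rewards: $0$ at $s$, $-a/4$ on $S\setminus\{s\}$, and $-b/4$ outside $S$. This instance lies in the class of $\theta$.

For $i\in S$, let $\nu_i^\pm$ add $\pm nD'/2$ to the reward of arm $i$ with probability $1/n$. The added term has $L^{1+\epsilon'}$ norm $D'n^{\beta'}/2=\sigma'/2$, so both instances lie in the class of $\theta'$.

Under $\nu_i^+$, every other arm has gap at least $D'/4$. Under $\nu_i^-$, arm $i$ has gap at least $D'/4$. The regret bound $TD'/32$ therefore gives $\mathbb P_i^+(T_i>T/2)\ge3/4$ and $\mathbb P_i^-(T_i>T/2)\le1/4$. By Lemma 1, $\mathbb E_0[O_i]\ge n/4$.

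Hence the plan $y_u=4\mathbb E_0[T_u]/n$ dominates $S$. The regret bound under $\nu_0$ reads
$$a\,y(S\setminus\{s\})+b\,y(V\setminus S)\le\frac{TD}{2n}. \tag{10}$$
Replacing $y_s$ by $\min(y_s,1)$ preserves domination. Since $S$ was arbitrary, we obtain $g(D',b)\le a+TD/(2n)$.

Finally, $G$ is not complete, so there are arms $s$ and $i$ with $s\not\to i$. For this $s$ and $S=V$, domination forces $y(V\setminus\{s\})\ge1$, and (10) gives $a\le TD/(2n)$. Thus $n\,g(D',b)\le TD$, which is (4). ∎
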